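# IDENTIFICATION AND MINIMAX ESTIMATION OF STRUCTURED LATENT FACTOR CURVES UNDER UNKNOWN NONLINEAR LINKS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nonlinear structured latent factor model explains many observed curves by a few factor curves, each observed curve depending on a prescribed subset of the factors. Existing theory for this model recovers the factors only when the link functions are given. This paper determines how accurately they can be recovered when the links are unknown. Suppose that $n$ curves are observed at $m$ times each on $J$ noisy variables, and that links and curves have smoothness $\beta>1$. Up to logarithmic factors, the minimax error for the $k$-th factor is

$$\min\{J^{-1/2},(mJ)^{-\beta/(2\beta+1)}\}+(nm)^{-\beta/D_k}+n^{-\beta/(D_k-1)},$$

where $D_k$ is an explicit, generally fractional, dimension computed from the structured index matrix. The last two terms measure a lack of identifiability. They persist without noise and are absent only for a factor with its own block of variables. For continuously observed fractional Brownian factors of index $H$, exact identification holds precisely when the classical intersection condition is met and some block containing the factor involves fewer than $1/H$ factors. Under a redundancy condition, the index matrix and the number of factors are recovered exactly, so the same rate is attained when they are unknown.

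*Key words and phrases:* Functional data; Identifiability; Minimax rate; Nonlinear structured latent factor model; Structure selection.

## 1. Introduction

Since Spearman (1904), factor models have been used to summarize many measurements by a few unobserved quantities. A structured factor model specifies which factors enter each measurement. This is what allows a factor to carry a name, such as pace or rhythm in a study of gait. The name is justified only to the extent that the data determine the factor scores.

For generalized linear models with known links, Chen et al. (2020) characterized identifiability by an intersection condition: the loading patterns containing a factor must have no other factor in common. Cui and Xu (2026) obtained oracle error bounds for general block structures, again with known links. Wang, Zhang and Shi, henceforth WZS, proposed a model for functional data in which each link is an arbitrary multivariate function. Their identifiability theorem takes the links as given. Their consistency result for the scores assumes the true links, and their result for the links assumes consistent scores. They list convergence rates and the selection of the structure as open problems.

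Unknown links have been studied in multi-view learning (Gresele et al., 2019; von Kügelgen et al., 2021). Yao et al. (2024) proved that latent variables shared by several views are identified from the population distribution. For two views and independent samples, Lyu et al. (2022) gave a finite-sample bound of order $N^{-1/3}$ on the dependence of the learned component on the unshared variables. Kim and Zhou (2026) recovered an unknown nonlinear structure when every factor has a variable of its own. These results do not settle the functional problem. There the factors trace finitely many curves, and smooth curves fill no open set in two or more dimensions, however densely they are sampled.

This paper treats scores and links as jointly unknown and makes four contributions.

- First, for every structure, we find how far apart two score matrices can be when they generate the same distribution of the data.
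- Second, we show that exact identification from finitely many curves depends on their roughness, and we locate the threshold.
- Third, we obtain the minimax rate with noise, from sparse to dense sampling. In particular, the scores can be estimated consistently without knowledge of the links.
- Fourth, we recover the structure and the number of factors, allowing dependent factors and requiring no variable to measure a single factor.

Several ingredients have precedents. Close pairs of design points are used in variance estimation (Shen et al., 2020). Their combination with a coarser polynomial scale appears in Dobriban et al. (2026); see also Aronow and Lopatto (2026). Alternating between two views to remove unshared variables is the idea of Lederman and Talmon (2018). Our Lemma 1 is a standard sampling inequality (Narcowich et al., 2005). Transitions between sparse and dense designs are known for mean estimation (Cai and Yuan, 2011), although the one found here has a different cause.

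Section 2 presents the model, the identifiability results and the algorithms. Section 3 gives the minimax rate and the selection result. Section 4 works through examples, and Section 5 concludes. All proofs are in the Supplementary Materials that follow.

## 2. Model and Methodology

### 2.1 General Nonlinear Structured Latent Factor Model for Functional Data

Let $\boldsymbol x_1,\dots,\boldsymbol x_n:[0,1]\to[0,1]^K$ be factor curves. They may belong to $n$ subjects or be consecutive unit windows of one record. Each is observed at $t_l=l/m$, $0\le l<m$. We write $\alpha=(i,l)$, call $\boldsymbol x_\alpha=\boldsymbol x_i(t_l)$ a sample point, and collect the $N=nm$ sample points in the score matrix $\boldsymbol X$. The model of WZS is

$$Y_{\alpha j}=f_j(\boldsymbol x^{(j)}_\alpha)+\varepsilon_{\alpha j},\qquad j=1,\dots,J.\tag{2.1}$$

The errors are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the curves. The vector $\boldsymbol x^{(j)}$ consists of the factors selected by row $j$ of the structured index matrix $\boldsymbol Q\in\{0,1\}^{J\times K}$, which has no zero row or column.

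A set $\Delta\subset\{1,\dots,K\}$ is a *pattern* if it is the support of some row of $\boldsymbol Q$. The variables with this support form the *block* $R_{\boldsymbol Q}(\Delta)$. Fix $\beta>1$. The Hölder norm $\|\cdot\|_\beta$ controls all derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constant, of exponent $\beta-\lceil\beta\rceil+1$, of the highest ones. Fix also a factor $k$ and an interval $I=[\kappa,1-\kappa]$ with $0<\kappa<1/8$.

**Assumption 1.** Each link satisfies $\|f_j\|_\beta\le L$. For every pattern $\Delta$ and all $y,y'\in[0,1]^\Delta$,

$$\frac1J\sum_{j\in R_{\boldsymbol Q}(\Delta)}\{f_j(y)-f_j(y')\}^2\ge L^{-2}|y-y'|^2.\tag{2.2}$$

**Assumption 2.** For some integer $i_0\le L$, the curves $\boldsymbol x_{i_0},\boldsymbol x_{2i_0},\dots$ are independent. For every $i$, with $|A|$ denoting Lebesgue measure:

1. $\|\boldsymbol x_i\|_\beta\le L$;
2. $P\{\boldsymbol x_i(0)\in A\}\ge|A|/L$ for Borel $A\subset[0,1]^K$;
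3. $P\{\boldsymbol x_i(t)\in A,\ \dot x_{ik}(t)\ge1/L\}\ge|A|/L$ for Borel $A\subset I^K$ and $t\in[0,1]$.

Let $\mathcal F$ and $\mathcal P_k$ be the classes of links and of laws so defined. We take $L$ large in terms of $K,\beta,\kappa$, and suppose that some $f^0$ satisfies Assumption 1 with $L/2$ in place of $L$. If each block holds a fixed fraction of the variables, coordinate projections provide such an $f^0$.

**Remark 1.** Condition (2.2) is the nonlinear counterpart of a loading matrix of full rank within each block. Assumption 2 says that the factors explore their range and that factor $k$ moves. It requires neither independent factors nor a smooth density. Our upper bounds for the scores also hold for the squared exponential processes of WZS, mapped to the cube by the normal distribution function $\Phi$; see Section S8.

Throughout, $c$ and $C$ are positive constants that do not depend on $n,m,J$, and $\lambda=\log(3NJ)$. Where indicated we assume, for a sufficiently large constant $C_*$, that

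$$\min(n,J)\ge C_*\lambda.\tag{2.3}$$

"With high probability" means with probability at least $1-C/(NJ)$.

### 2.2 Structured Identifiability

Unknown links absorb any smooth monotone transformation of a factor. Fix a sufficiently large constant $B$, and let $\mathcal T$ consist of the maps $T:I\to\mathbb R$ with $\|T\|_\beta\le B$ and $|T'|\ge1/B$. The error of a vector $\boldsymbol u=(u_\alpha)$ of proposed scores is

$$\mathcal L_k(\boldsymbol u,\boldsymbol X)=\inf_{T\in\mathcal T}\ \sup_{\alpha:\,\boldsymbol x_\alpha\in I^K}|u_\alpha-T(x_{\alpha k})|.$$

**Definition 1** (Identification radius). Let $P_{\boldsymbol X,f}$ be the distribution of the data given the scores and links, and let $\boldsymbol X'_{[k]}$ be the $k$-th column of $\boldsymbol X'$. Define

$$\rho_k(\boldsymbol X)=\sup\{\mathcal L_k(\boldsymbol X'_{[k]},\boldsymbol X):\ \boldsymbol X'\in[0,1]^{N\times K},\ f,f'\in\mathcal F,\ P_{\boldsymbol X',f'}=P_{\boldsymbol X,f}\}.$$

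Thus $\rho_k=0$ means that factor $k$ is exactly identified on $I^K$. List the patterns containing $k$ as $\Delta_1,\dots,\Delta_G$, with $|\Delta_1|\le\dots\le|\Delta_G|$, and put $S_g=\Delta_1\cap\dots\cap\Delta_g$. The intersection condition is $S_G=\{k\}$.

**Definition 2** (Effective dimension). If $S_G=\{k\}$ and $|\Delta_1|\ge2$, set

$$D_k=\max_{g\ge2:\ S_g\ne S_{g-1}}\frac{|S_{g-1}|+\beta|\Delta_g|}{1+\beta},\qquad \epsilon_k=(nm)^{-\beta/D_k}+n^{-\beta/(D_k-1)}.\tag{2.4}$$

Set $\epsilon_k=0$ if $\Delta_1=\{k\}$, and $\epsilon_k=1$ if $S_G\ne\{k\}$.

We have $D_k\ge2$. Among patterns of equal size, only the first that reduces the intersection matters in (2.4), so $D_k$ does not depend on how ties are ordered.

**Theorem 1.** *(i) Under (2.3), for every law in $\mathcal P_k$, we have $\rho_k(\boldsymbol X)\le\lambda^C\epsilon_k$ with high probability.*

*(ii) There is a law in $\mathcal P_k$ such that, for all $n\ge C$ and all $m$ and $J$,*

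$$P\{\rho_k(\boldsymbol X)\ge\epsilon_k/(\log n)^C\}\ge c.$$

By (ii), the intersection condition alone does not ensure identification when $n$ is fixed, even if $m$ and $J$ tend to infinity. The next theorem shows that sufficiently rough curves behave differently. It concerns continuous observation, so that $\alpha$ ranges over all pairs $(i,t)$ and equality of distributions means equality of the mean curves.

**Theorem 2.** *Let $\boldsymbol x_i(t)=\Phi(\boldsymbol\xi_i+\boldsymbol B_i(t))$ coordinatewise. Suppose the coordinates of the $\boldsymbol\xi_i$ are nondegenerate normal variables, those of the $\boldsymbol B_i$ are fractional Brownian motions of index $H\in(0,1)$, and all are independent.*

*(i) If $S_G=\{k\}$ and $|\Delta_1|<1/H$, then $\rho_k=0$ with probability at least $1-C\exp(-cn)$.*

*(ii) Otherwise, $\rho_k>0$ almost surely on the event that some curve enters the interior of $I^K$.*

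**Remark 2.** On a bounded interval, the continuous-time AR(1) process is equivalent in law to the case $H=1/2$. An AR(1) factor is therefore exactly identified from finitely many curves only if it has a block of its own.

### 2.3 Estimation and Algorithm

The procedures below use $\sigma$, $\beta$ and the constants in the assumptions. Put

$$s=\min\{J^{-1/2},(mJ)^{-\beta/(2\beta+1)}\},\qquad m_1=\lfloor m(mJ)^{-1/(2\beta+1)}\rfloor.$$

For a set $A$ of variables, estimate the squared distance between two rows of means by

$$\widehat d_A(\alpha,\alpha')=\frac1J\sum_{j\in A}\{(Y_{\alpha j}-Y_{\alpha'j})^2-2\sigma^2\,1(\alpha\ne\alpha')\}.$$

#### 2.3.1 Estimation of the latent factors

We first reduce each block to a bounded number of nearly noiseless coordinates. We then seek a quantity that can be computed smoothly from every block containing $k$. No link is estimated. The constants are chosen in order: $\eta$ small, then $M$ large, then $\eta'$ small.

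**Algorithm 1** (Estimation of factor $k$)

*Step 1.* For each $g$, let $A_g=R_{\boldsymbol Q}(\Delta_g)$. Choose a maximal set $\mathcal A_g$ of indices whose pairwise values of $\widehat d_{A_g}$ are at least $\eta^2$. For $\alpha'\in\mathcal A_g$ and all $\alpha$, compute
$$J^{-1}\sum_{j\in A_g}\{Y_{\alpha'j}Y_{\alpha j}-\sigma^2\,1(\alpha=\alpha')\}.$$

*Step 2.* If $m_1\ge\lceil\beta\rceil$, divide the times of each curve into consecutive groups of $m_1$ to $2m_1$ points. In each group, replace these values by their least squares polynomial fit of degree $\lceil\beta\rceil-1$ in time. Otherwise leave them unchanged. Call the result $\widehat z_{\alpha g}\in\mathbb R^{\mathcal A_g}$.

*Step 3.* Find maps $W_g:\mathbb R^{\mathcal A_g}\to\mathbb R^{\Delta_g}$ with $\|W_g\|_\beta\le M$ such that, for all $g,\alpha,\alpha'$,

$$|W_{g,k}(\widehat z_{\alpha g})-W_{1,k}(\widehat z_{\alpha1})|\le\lambda s,\tag{2.5}$$

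$$|W_1(\widehat z_{\alpha1})-W_1(\widehat z_{\alpha'1})|\ge|\widehat z_{\alpha1}-\widehat z_{\alpha'1}|/M-\eta'.\tag{2.6}$$

*Output:* $\widehat u_\alpha=W_{1,k}(\widehat z_{\alpha1})$, or zero if there is no solution.

#### 2.3.2 Selection of the structured index matrix

Suppose now that $\boldsymbol Q$ is unknown and that only an upper bound on $K$ is available.

**Assumption 3.** For a constant $\pi_0>0$, every block has at least $\pi_0J$ variables, and (2.2) remains true when the sum is restricted to any $\lceil2^{-K}\pi_0J\rceil$ of them. Moreover, $\sup|\partial_{k'}f_j|\ge1/L$ whenever $Q_{jk'}=1$.

**Algorithm 2** (Selection of $K$ and $\boldsymbol Q$, with a small constant $\eta$)

*Step 1.* Let $\widehat\mu_{\alpha j}$ be the average of $Y_{\alpha'j}$ over all $\alpha'$ with $\widehat d_{\{1,\dots,J\}\setminus\{j\}}(\alpha,\alpha')\le\eta^4$.

*Step 2.* For a set $A$ of variables, let $\mathcal N(A)$ be the largest number of rows $(\widehat\mu_{\alpha j})_{j\in A}$ that are pairwise at least $\eta$ apart in the maximum norm. Let $\dim A$ be the integer nearest to $\log\mathcal N(A)/\log(1/\eta)$, with $\dim\emptyset=0$.

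*Step 3.* Among sets of at least $\pi_0J$ remaining variables, minimize $\dim A$ and take a minimizer of largest cardinality. Declare it a block, remove it, and repeat.

*Step 4.* Put $\widehat K=\dim\{1,\dots,J\}$. For each family of blocks, estimate the number of factors entering no other block by $\widehat K$ minus the dimension of the union of the other blocks. Inclusion–exclusion gives the number of columns of each type, and hence $\widehat{\boldsymbol Q}$.

## 3. Asymptotic Properties

As in Definition 1, scores and links are both treated as parameters. The law of the curves serves only to say which score matrices are typical. Accordingly, the minimax risk is

$$\mathcal R_k=\inf_{\widehat{\boldsymbol u}}\ \sup_{P\in\mathcal P_k}\ \mathrm E_{\boldsymbol X\sim P}\ \sup_{f\in\mathcal F}\ \mathrm E\{\mathcal L_k(\widehat{\boldsymbol u},\boldsymbol X)\mid\boldsymbol X,f\}.$$

This order of expectation and supremum is also used in approximation from random points (Krieg and Sonnleitner, 2024).

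**Theorem 3.** *Assume (2.3). If $\Delta_1=\{k\}$, assume for the lower bound that $J\le N^2$. Then, for every $\boldsymbol Q$,*

$$\lambda^{-C}(s+\epsilon_k)\le\mathcal R_k\le\lambda^C(s+\epsilon_k).$$

*Algorithm 1 attains the upper bound, both in expectation and with high probability.*

**Theorem 4.** *Under Assumptions 1–3 and (2.3), with high probability Algorithm 2 returns $K$, and returns $\boldsymbol Q$ up to the order of its columns. After relabelling, Algorithm 1 run with $\widehat{\boldsymbol Q}$ therefore has error at most $\lambda^C(s+\epsilon_k)$ with high probability.*

**Remark 3.** The three terms of the rate have different remedies. The term $s$ is present even with known links and is reduced by adding variables. The term $(nm)^{-\beta/D_k}$ is reduced by sampling more often, but this helps only until $m\asymp n^{1/(D_k-1)}$. Beyond that point, $\epsilon_k$ is reduced only by more subjects or a longer record.

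## 4. Examples

*(i) Pairwise design.* Scenario 1 of WZS has the patterns $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$. Every factor has $D_k=2$, and the rate is $s+(nm)^{-\beta/2}+n^{-\beta}$.

*(ii) Equal pattern sizes.* If all patterns containing $k$ have size $d\ge2$ and the intersection condition holds, then $D_k=d$. This is so however many patterns are needed to isolate $k$.

*(iii) A design in which no pair of blocks is optimal.* Take $\beta=2$ and the patterns $\{1,2,3\}$, $\{1,2,4\}$ and $\{1,5,6,7,8,9\}$. Either small pattern, together with the large one, isolates factor 1 and gives dimension $(3+12)/3=5$. All three together give

$$D_1=\max\{3,(2+12)/3\}=14/3.$$

A block that is redundant for the intersection condition thus improves the exponent. The six-dimensional block is indispensable, yet $D_1<6$.

## 5. Discussion

With unknown links, the intersection condition is only part of the answer. For smooth curves, the attainable accuracy depends on the structure through $D_k$. For fractional Brownian curves, exact identification also requires $|\Delta_1|<1/H$.

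Several questions remain. The logarithmic factors are not sharp, and we give no rates for the links. The lower bound uses parallel curves and links chosen with knowledge of the scores. Faster rates may hold for a particular law, or when the links are fixed in advance and the factors are known to be independent. Finally, our algorithms are designed to establish attainability, and Algorithm 2 uses exhaustive search. Whether the nearest neighbor Gaussian process algorithm of WZS attains the rate is open.

## Supplementary Materials

### S1. Preliminary lemmas

Functions on a cube are extended to the whole space at the cost of a constant factor in the norm. A function of $\boldsymbol x_\Delta$ is also regarded as a function of $\boldsymbol x$. A set is *$h$-dense* in $\Omega$ if every point of $\Omega$ is within $h$ of it.

For fixed $\eta>0$, Assumption 2, (2.3) and Chernoff's bound imply that, with high probability,

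$$\text{every ball of radius }\eta\text{ centred in }[0,1]^K\text{ contains at least }c_\eta n\text{ sample points.}\tag{S.1}$$

**Lemma 1.** *Let $\Omega$ be a cube with side in $[1/2,1]$, and let $Z\subset\Omega$ be $h$-dense in it. At every point within $h$ of $\Omega$,*
$$|F|+h|\nabla F|\le C\big(\sup\nolimits_Z|F|+h^\beta\|F\|_\beta\big).$$

*Proof.* The claim is trivial for $h\ge c$. Otherwise take a cube $\Omega'\subset\Omega$ of side $Rh$ within $h$ of the point. Let $p$ be the Taylor polynomial of $F$ at its centre. On the $h$-neighbourhood of $\Omega'$,
$$|F-p|+h|\nabla(F-p)|\le C_Rh^\beta\|F\|_\beta.$$
Equivalence of norms on polynomials gives $|p|+Rh|\nabla p|\le C\sup_{\Omega'}|p|$ there, with $C$ free of $R$. Since $Z\cap\Omega'$ is $Ch$-dense in $\Omega'$, a large constant $R$ yields $\sup_{\Omega'}|p|\le2\sup_{Z\cap\Omega'}|p|$. Combining these bounds proves the claim. ∎

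For a fixed pattern $\Delta$, write $f=(f_j)_{j\in R_{\boldsymbol Q}(\Delta)}$ and $\langle u,v\rangle=J^{-1}\sum_{j\in R_{\boldsymbol Q}(\Delta)}u_jv_j$.

**Lemma 2.** *There is $\eta_1>0$ with the following property for all links in $\mathcal F$. Let $y_1,\dots,y_p$ be $\eta_1$-dense in $[0,1]^\Delta$, and let $z=(z_1,\dots,z_p)$ satisfy $|\nabla z_q-\nabla\langle f(y_q),f(\cdot)\rangle|\le\eta_1$ on the cube. Then $|z(y)-z(y')|\ge c|y-y'|$ on the cube. Moreover, there is $W:\mathbb R^p\to\mathbb R^\Delta$ with $W(z(y))=y$ on the cube and with $\|W\|_\beta$ bounded in terms of $p$ and $\|z\|_\beta$.*

*Proof.* Fix a small constant $\varrho$. For $y\ne y'$, we find $\bar y,\bar y'$ in the cube with
$$\langle f(\bar y)-f(\bar y'),f(y)-f(y')\rangle\ge\varrho|y-y'|/(2L^2).$$
If $|y-y'|\ge\varrho$, take $(\bar y,\bar y')=(y,y')$ and use (2.2). Otherwise put $v=(y-y')/|y-y'|$, and take $\bar y,\bar y'$ within $C\varrho$ of $y$ with $\bar y-\bar y'=\varrho v$. Both difference quotients of $f$ have norm at least $1/L$ and lie within $C\varrho^{\min(\beta-1,1)}$ of $\partial_vf(y)$. This gives the inequality.

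Now replace $\bar y,\bar y'$ by their nearest points $y_q,y_{q'}$, and the inner products by $z_q,z_{q'}$. The left side changes by at most $C\eta_1|y-y'|$, which proves the first claim.

For $y^0$ in the cube, the Moore–Penrose inverse $A$ of the Jacobian of $z$ at $y^0$ therefore has bounded norm. By the inverse function theorem, $(A\circ z)^{-1}\circ A$ is defined, with bounded Hölder norm, on a ball of fixed radius about $z(y^0)$. If the radius is small, the first claim shows that this map sends every $z(y)$ in the ball to $y$. Glue boundedly many such maps by a partition of unity. ∎

**Lemma 3.** *Under Assumption 2, let $A_1\subset I$ be an interval of length $h$.*

*(a) The times at which $x_{ik}\in A_1$ and $\dot x_{ik}\ge1/L$ are covered by $C$ intervals of length at most $Ch$, on each of which $x_{ik}$ is strictly increasing.*

*(b) For Borel $A_2\subset I^{K-1}$, curve $i$ has a sample point with $x_k\in A_1$ and $\boldsymbol x_{-k}\in A_2$ with probability at least $c\min(mh,1)|A_2|$.*

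*Proof.* Divide $[0,1]$ into $C$ intervals on which $\dot x_{ik}$ varies by at most $1/(2L)$. On any of them that contains a time as in (a), the speed is at least $1/(2L)$. This proves (a).

The number of sample points as in (b) with speed at least $1/L$ has mean at least $mh|A_2|/L$. By (a), it never exceeds $C(1+mh)$. This proves (b). ∎

### S2. Functions that agree at the sample points

**Proposition 1.** *Suppose $S_G=\{k\}$ and fix $M_1\ge1$. There is $\eta_0>0$ such that, if $B\ge CM_1$ and Assumption 2 and (2.3) hold, the following is true with high probability. Let $\Theta_g:\mathbb R^{\Delta_g}\to\mathbb R^{\Delta_g}$ be any maps with $\|\Theta_g\|_\beta\le M_1$ and*
$$|\Theta_1(\boldsymbol x_\alpha)-\Theta_1(\boldsymbol x_{\alpha'})|\ge|\boldsymbol x_{\alpha,\Delta_1}-\boldsymbol x_{\alpha',\Delta_1}|/M_1-\eta_0\quad\text{for all }\alpha,\alpha'.$$
*Write $\phi_g=\Theta_{g,k}$ and $E_1=\max_{\alpha,g}|\phi_g(\boldsymbol x_\alpha)-\phi_1(\boldsymbol x_\alpha)|$. Then some $T\in\mathcal T$ satisfies*
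$$\sup_{\boldsymbol x\in I^K}|\phi_1(\boldsymbol x)-T(x_k)|\le\lambda^C(E_1+\epsilon_k).$$

*Proof.* Let $\bar\phi_g$ be the average of $\phi_1$ over $I$ in every coordinate outside $S_g$. Put $E_g=E_1+\sup_{I^K}|\phi_1-\bar\phi_g|$. The main task is to prove

$$E_g\le\lambda^C(E_{g-1}+\epsilon_k).\tag{S.2}$$

This is trivial if $S_g=S_{g-1}$. Otherwise write $S=S_{g-1}$, $\Delta=\Delta_g$ and $S'=S\cap\Delta$, with sizes $a$, $d$ and $a'$. Put $D=(a+\beta d)/(1+\beta)$. Then $1\le a'<a\le D\le d$ and $D\le D_k$.

*Step 1: scales.* Let $\nu=n/(C_0\lambda)$, with $C_0$ large, and $m_0=\nu^{1/(D-1)}$. By (2.3), both exceed any given constant. If $m>m_0$, retain only every $\lceil m/m_0\rceil$-th time. The grid is then $\{l/m:0\le l<m\}$ for a new real $m\in[m_0/2,m_0]$, and Lemma 3 still applies. We may thus assume $1\le m\le m_0$. With $N_0=\nu m$, define

$$r=N_0^{-1/D},\qquad h=\max\{N_0^{-1/d},\nu^{-1/(d-1)}\},\qquad w=\min(h,1/m),$$
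$$\delta=r^\beta h^{1-\beta},\qquad\tau=r^\beta w^{1-\beta}.$$

Checking the cases $m\le\nu^{1/(d-1)}$ and $m>\nu^{1/(d-1)}$ gives

$$N_0wh^{d-1}=1,\qquad\delta\le\tau\le r\le w\le h,\qquad N_0^2r^a\tau\delta^{d-1}=1.\tag{S.3}$$

Also $r^\beta\le\lambda^C\epsilon_k$, where $\epsilon_k$ refers to the original grid.

By Lemma 3(b), a curve has a sample point in $I^K$ above a given cube of side $\asymp h$ in $I^\Delta$ with probability at least $cmwh^{d-1}=c/\nu$. Hence, with high probability, the $\Delta$-coordinates of the sample points in $I^K$ are $Ch$-dense in $I^\Delta$.

*Step 2: close encounters of curves.* Let $\mathcal U=[0,1]\cap\bigcup_l[t_l,t_l+\tau]$, so that $|\mathcal U|\ge m\tau/2$. Call $\boldsymbol x_i(t)$ *usable* if it lies in $I^K$ and $t\in\mathcal U$.

Partition $I^S$ into equal cubic cells of side $\asymp r$. Fix a cube $\Gamma$ of the induced partition of $I^{S'}$. There are $V\asymp r^{a'-a}$ cells above $\Gamma$. Join two of them if they contain the $S$-coordinates of usable points $\boldsymbol x,\boldsymbol x'$ with $|\boldsymbol x_\Delta-\boldsymbol x'_\Delta|\le C\delta$. We show that this graph contains many independent uniform edges. Constants in Steps 2 and 3 do not depend on $C_0$.

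Let $\mu_{i,u}(A)$ be the expected number of $t\in\mathcal U$ with $x_{ik}(t)=u$, $\dot x_{ik}(t)\ge1/L$ and $\boldsymbol x_{i,-k}(t)\in A$. For $A_1\subset I$ and $A\subset I^{K-1}$, a change of variables gives

$$\int_{A_1}\mu_{i,u}(A)\,du=\mathrm E\int_{\mathcal U}\dot x_{ik}\,1\{\dot x_{ik}\ge1/L,\ \boldsymbol x_i\in A_1\times A\}\,dt\ge cm\tau|A_1||A|.$$

Apply this to a countable generating algebra of sets $A$. It follows that, for almost every level $u$, every $\mu_{i,u}$ dominates $cm\tau$ times Lebesgue measure. Choose $\asymp r/\tau$ such levels, at least $c\tau$ apart, in the $k$-th side of $\Gamma$.

A *mark* is a usable point above $\Gamma$ at which a curve crosses a chosen level with speed at least $1/L$. Since $r\le1/m$, Lemma 3(a) shows that a curve has at most $C$ marks. Select one at random when there are any. The subprobability law of the selected mark dominates $cmr^{a'}$ times the uniform distribution on

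$$\{\text{chosen levels}\}\times\Gamma_{S'\setminus\{k\}}\times I^{\{1,\dots,K\}\setminus S'}.$$

Rejection sampling on the independent curves therefore yields i.i.d. uniform marks, whose number is binomial with mean at least $cC_0\lambda N_0r^{a'}$. Note that $N_0r^{a'}\ge1$. Except with probability $C\exp(-cC_0\lambda)$, these marks can be coupled to contain at least $cC_0\lambda$ independent uniform Poisson processes, each of total mean $N_0r^{a'}$.

Partition the $\Delta$-coordinates of the mark space into equal boxes, each consisting of one level and a rectangle with sides $\asymp\delta$. There are $\asymp r^{a'}/(\tau\delta^{d-1})$ boxes. In one process, the mean count per box is of order $N_0\tau\delta^{d-1}\le1$. So a box holds at least two marks with probability at least $c(N_0\tau\delta^{d-1})^2$, independently over boxes and processes. By (S.3), the expected number of such occurrences is at least

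$$cC_0\lambda\,r^{a'}N_0^2\tau\delta^{d-1}\asymp C_0\lambda V.$$

By Chernoff's bound, at least half this number occur, except with probability $\exp(-cC_0\lambda)$. In each occurrence choose two marks, looking only at their $\Delta$-coordinates. Their coordinates in $S\setminus\Delta$ remain independent and uniform. We obtain at least $cC_0\lambda V$ independent uniform edges.

*Step 3: diameter.* Consider a set of $q\le V/2$ cells and a superset of size $\lfloor3q/2\rfloor$. The probability that none of these edges joins the set to the complement of the superset is at most
$$\{1-q/(4V)\}^{cC_0\lambda V}\le\exp(-cC_0\lambda q/4).$$
There are at most $V^{2q}$ such choices. Both $V$ and the number of cubes $\Gamma$ are at most $\exp(C\lambda)$.

For large $C_0$, it follows that with high probability, above every $\Gamma$, each set of at most $V/2$ cells grows by a factor of at least $3/2$ when its neighbours are added. Thus every graph is connected with diameter at most $C\lambda$. This event depends only on the curves.

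*Step 4: proof of (S.2).* Put
$$\phi=\bar\phi_{g-1}-\bar\phi_g,\qquad\psi=\phi_g-\bar\phi_g,\qquad F=\phi_g-\phi_1,\qquad E=E_{g-1},\qquad\Xi=\sup_{I^S}|\phi|.$$
The function $\phi$ depends only on $\boldsymbol x_S$, and $\psi$ only on $\boldsymbol x_\Delta$. We have $|F|\le E$ at all sample points and $|\psi-\phi-F|\le E$ on $I^K$.

Let $\Lambda=C_1\lambda$, with $C_1$ large, and set
$$h_1=\Lambda h,\qquad\Xi_1=\Xi+E+h_1^\beta,\qquad\Xi_2=E+\Xi/\Lambda+\Lambda^{\beta-1}r^\beta.$$
Then $\delta\Xi_1/h_1\le\Xi_2$. At sample points in $I^K$ we have $|\psi|\le\Xi+2E$. Step 1 and Lemma 1 give

$$|\psi|+h_1|\nabla\psi|\le C\Xi_1\quad\text{on }I^\Delta.\tag{S.4}$$

Hence $|F|\le C\Xi_1$ on $I^K$. By Lemma 1 with $Z=\Omega$, we get $|\nabla F|\le C\Xi_1/h_1$ within distance $h_1$ of $I^K$.

We claim that $|F|\le C\Xi_2$ at every usable point.

- If $w=h$, then $\tau=\delta$ and the point is within $C\delta$ of a sample point. The gradient bound proves the claim.
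- If $w=1/m$, Lemma 1 applied to $F\circ\boldsymbol x_i$ on $[0,1]$ bounds its derivative by $C(mE+m^{1-\beta})$. Over time $\tau$ it therefore changes by at most $C(E+r^\beta)$.

By the claim and (S.4), the two usable points defining an edge satisfy $|\phi(\boldsymbol x)-\phi(\boldsymbol x')|\le C\Xi_2$. Lemma 1 at scale $\Lambda r$ gives $r|\nabla\phi|\le C\Xi_2$ on $I^S$, so $\phi$ also varies by at most $C\Xi_2$ within a cell.

By Step 3, the oscillation of $\phi$ above any $\Gamma$ is at most $C\lambda\Xi_2$. For fixed $\boldsymbol x_{S'}$, the function $\phi$ has mean zero in its other coordinates. Therefore

$$\Xi\le C\lambda\,(E+\Xi/\Lambda+\Lambda^{\beta-1}r^\beta),$$

where $C$ does not depend on $C_1$. Taking $C_1\ge2C$ absorbs the middle term. Since $E_g\le E+\Xi$, this proves (S.2).

*Step 5: monotonicity.* Iterating (S.2) gives $\sup_{I^K}|\phi_1-\bar\phi_G|\le\lambda^C(E_1+\epsilon_k)$, and $\bar\phi_G$ depends only on $x_k$. If this bound exceeds a small constant, the proposition holds with $T$ the identity, after increasing $C$. Otherwise Lemma 1 gives $|\nabla\phi_1-\nabla\bar\phi_G|\le1/(4M_1)$ on $I^K$.

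By (S.1), the assumed inequality for $\Theta_1$ extends to the whole cube with $C\eta_0$ in place of $\eta_0$. For $y\in I^{\Delta_1}$, a unit vector $v$ and $\varrho\le\kappa$, Taylor's formula then gives
$$|\partial_v\Theta_1(y)|\ge1/M_1-C\eta_0/\varrho-C\varrho^{\min(\beta-1,1)}.$$
Choose $\varrho$ and then $\eta_0$ so that the right side is at least $1/(2M_1)$. The Jacobian is square, so each of its rows has at least this norm. Hence $|\bar\phi_G'|\ge1/(4M_1)$ on $I$, and $T=\bar\phi_G$ lies in $\mathcal T$. ∎

### S3. Upper bounds in Theorems 1 and 3

The bounds are trivial if $S_G\ne\{k\}$, so assume $S_G=\{k\}$.

*Proof of Theorem 1(i).* Equality of distributions means that $f_j(\boldsymbol x_\alpha)=f'_j(\boldsymbol x'_\alpha)$ for all $\alpha,j$. For the pattern $\Delta_g$, take a fixed $\eta_1$-dense set $\{y_q\}$. Let $W$ be the left inverse of $y\mapsto(\langle f'(y_q),f'(y)\rangle)_q$ given by Lemma 2, and put $\Theta_g(y)=W\big((\langle f'(y_q),f(y)\rangle)_q\big)$. Then

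$$\|\Theta_g\|_\beta\le C,\qquad\Theta_g(\boldsymbol x_\alpha)=\boldsymbol x'_{\alpha,\Delta_g},\qquad|\boldsymbol x'_{\alpha,\Delta_1}-\boldsymbol x'_{\alpha',\Delta_1}|\ge c|\boldsymbol x_{\alpha,\Delta_1}-\boldsymbol x_{\alpha',\Delta_1}|.\tag{S.5}$$

The last inequality uses (2.2) for $f$ and the Lipschitz bound for $f'$. Apply Proposition 1 with $E_1=0$. ∎

*Proof of the upper bound in Theorem 3.* Condition on curves satisfying (S.1) and the conclusion of Proposition 1. Fix $f\in\mathcal F$ and a pattern $\Delta=\Delta_g$. Gaussian and chi-squared tail bounds give the following with high probability, for all $\alpha,\alpha'$.

- $\langle Y_\alpha,Y_\alpha\rangle\le C$.
- $\widehat d_{A_g}(\alpha,\alpha')$ is within $C\sqrt{\lambda/J}$ of its mean.
- $\sup_y|\nabla\langle\varepsilon_\alpha,f(y)\rangle|\le C\sqrt{\lambda/J}$. Here we take a union bound over a grid of $J^C$ points and use the Hölder continuity of $\nabla f$.

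By (2.2), the $\Delta$-coordinates of the points indexed by $\mathcal A_g$ are $c\eta$-separated. By maximality and (S.1), they are $C\eta$-dense. In particular, $|\mathcal A_g|$ is bounded. The map
$$z_g(y)=(\langle Y_{\alpha'},f(y)\rangle)_{\alpha'\in\mathcal A_g}$$
has bounded Hölder norm by the Cauchy–Schwarz inequality. It satisfies the hypotheses of Lemma 2.

Step 1 of Algorithm 1 computes the coordinates of $z_g(\boldsymbol x_\alpha)$ with errors
$$\langle Y_{\alpha'},\varepsilon_\alpha\rangle-\sigma^2J^{-1}|A_g|\,1(\alpha=\alpha').$$
Fix any $\alpha'$ and condition on $\varepsilon_{\alpha'}$. The errors with $\alpha\ne\alpha'$ are independent centred normals of variance at most $C/J$. The remaining error is at most $C\sqrt{\lambda/J}$ with high probability.

If Step 2 does not smooth, then $s\asymp J^{-1/2}$. If it does, its weights are $O(1/m_1)$ and reproduce polynomials. The bias is then at most $C(m_1/m)^\beta\le Cs$, and the random error is at most $C\sqrt{\lambda/(Jm_1)}\le C\sqrt\lambda\,s$. A union bound over all $\alpha,\alpha'$, which covers the data-dependent choice of $\mathcal A_g$, gives

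$$\max_{\alpha,g}|\widehat z_{\alpha g}-z_g(\boldsymbol x_\alpha)|\le C\sqrt\lambda\,s.$$

By (2.3), the left inverses from Lemma 2 therefore satisfy (2.5) and (2.6), so a solution exists. For any solution, the maps $\Theta_g=W_g\circ z_g$ satisfy the hypotheses of Proposition 1 with $E_1\le C\lambda s$. Hence $\mathcal L_k(\widehat{\boldsymbol u},\boldsymbol X)\le\lambda^C(s+\epsilon_k)$.

The loss is always bounded, and the failure probability is at most $C/(NJ)\le Cs$, uniformly in $f$. The bound in expectation follows. ∎

### S4. Equivalent parameters

Let $\boldsymbol e_k$ be the $k$-th coordinate vector.

**Lemma 4.** *Let $\psi_g$ be functions on $[0,1]^{\Delta_g}$ with sufficiently small Hölder norm, vanishing for $y_k$ near $0$ and $1$. Suppose they all agree at every sample point, and put $\boldsymbol x'_\alpha=\boldsymbol x_\alpha+\psi_1(\boldsymbol x_\alpha)\boldsymbol e_k$. Then $P_{\boldsymbol X',f'}=P_{\boldsymbol X,f^0}$ for some $f'\in\mathcal F$.*

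*Proof.* The map $\Psi_g(y)=y+\psi_g(y)\boldsymbol e_k$ is a diffeomorphism of the cube, and its inverse is close to the identity in Hölder norm. Put $f'_j=f_j^0\circ\Psi_g^{-1}$ on $R_{\boldsymbol Q}(\Delta_g)$, and $f'_j=f_j^0$ on the other blocks. The means are unchanged. The factor of two in the choice of $f^0$ ensures that $f'\in\mathcal F$. ∎

**Lemma 5.** *Suppose $\boldsymbol X$ and $\boldsymbol X'$ coincide at sample points in $I^K$ whose $k$-th coordinates are $\varrho$-dense in $I$. Suppose also that $\boldsymbol x_\alpha,\boldsymbol x'_\alpha\in I^K$ and $|x_{\alpha k}-x'_{\alpha k}|=\gamma\ge C\varrho^\beta$ for some $\alpha$. Then $\mathcal L_k(\boldsymbol u,\boldsymbol X)+\mathcal L_k(\boldsymbol u,\boldsymbol X')\ge c\gamma$ for every $\boldsymbol u$.*

*Proof.* Call the sum $E$. By compactness, the two losses are attained by some $T,\widetilde T\in\mathcal T$. Lemma 1 gives $\sup_I|T-\widetilde T|\le C(E+\varrho^\beta)$. Hence
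$$\gamma/B\le|\widetilde T(x'_{\alpha k})-\widetilde T(x_{\alpha k})|\le E+C(E+\varrho^\beta).\qquad∎$$

### S5. Lower bounds in Theorems 1 and 3

Let $\boldsymbol U_i$ be i.i.d. uniform on $[0,1]^K$, let $v=\kappa/2$, and set

$$\boldsymbol x_i(t)=\boldsymbol U_i+vt\,1(U_{ik}\le1-\kappa)\,\boldsymbol e_k.\tag{S.6}$$

This law belongs to $\mathcal P_k$. Put $p=v/m$ and $\lambda_0=\log n$. A function that is $p$-periodic in $x_k$ takes the same value at all sample points of a curve. The phase $\omega_i=U_{ik}\bmod p$ has density of order $1/p$.

Suppose first that $\epsilon_k$ is given by (2.4). Choose $g$ attaining the maximum there, and put $S=S_{g-1}$, $a=|S|$, $d=|\Delta_g|$ and $D=D_k$. Let $b$ denote a smooth function with values in $[0,1]$, equal to one on the ball of radius $1/2$ and supported in the unit ball.

*Step 1: the perturbation.* There are two cases.

- In the *dense case* $m>n^{1/(D-1)}$, put $r=n^{-1/(D-1)}$, $\mu=nr^{a-1}$ and $\theta\equiv1$.
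- In the *sparse case* $m\le n^{1/(D-1)}$, put $r=N^{-1/D}\le1/m$, $\mu=Nr^a$ and $\theta(u)=\sum_{q\in\mathbb Z}b\{2(u-qp)/(vr)\}$.

In both cases $r^\beta\asymp\epsilon_k$, $r\ge1/n$ and $1\le\mu\le n$. Define
$$\phi^0(\boldsymbol x)=\theta(x_k)\,b\{(\boldsymbol x_{S\setminus\{k\}}-\tfrac12\boldsymbol 1)/r\}.$$
Then $\|\phi^0\|_\beta\le Cr^{-\beta}$. Call $i$ *active* if $\phi^0(\boldsymbol U_i)\ne0$. This has probability of order $\mu/n$.

The patterns $\Delta_1,\dots,\Delta_{g-1}$ contain $S$, so $\phi^0$ is already a function of their coordinates. Every later pattern has a subset $\Delta\ni k$ of size $d$. We now construct a function of $\boldsymbol x_\Delta$ that agrees with $\phi^0$ at all sample points.

*Step 2: interpolation.* Write $\boldsymbol x_\Delta=(u,y)$ with $u=x_k$, and put $y_i=\boldsymbol U_{i,\Delta\setminus\{k\}}$.

In the sparse case, put $h=\max\{N^{-1/d},n^{-1/(d-1)}\}$, $w=\min(h,1/m)$ and $p'=p/\lceil p/w\rceil$. Then $Nwh^{d-1}=1$ and $p'\asymp w$. In the dense case, put $h=n^{-1/(d-1)}$ and $p'=p$. In both cases $h^{d-1}p'/p\le C/n$. Let $h'=h/\lambda_0^2$.

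Call $i'\ne i$ a *neighbour* of $i$ if $|y_{i'}-y_i|\le h'$ and $\omega_{i'}$ lies in the arc of length $p'$ centred at $\omega_i$. If $p'=p$, let $\zeta_i\equiv1$. Otherwise $w=h$, and we let $\zeta_i$ be the $p$-periodic extension of $b\{2(u-\omega_i)/p'\}$. With products taken over the neighbours of $i$, define

$$\psi_i^{(1)}=\zeta_i(u)\,b\Big(\frac{y-y_i}{h'}\Big)\prod_{i'}\frac{(y-y_{i'})^\top(y_i-y_{i'})}{|y_i-y_{i'}|^2},$$

$$\psi_i^{(2)}=\zeta_i(u)\,b\Big(\frac{y-y_i}{h'}\Big)\prod_{i'}\frac{\sin\{2\pi(u-\omega_{i'})/p'\}}{\sin\{2\pi(\omega_i-\omega_{i'})/p'\}}.$$

Both functions are $p$-periodic in $u$. They equal one at the sample points of curve $i$ and zero at those of every other curve. The second is used only in the sparse case. Rescaling and the product inequality for Hölder norms give
$$\|\psi_i^{(1)}\|_\beta\le\lambda_0^Ch^{-\beta}Z_i,\qquad\|\psi_i^{(2)}\|_\beta\le\lambda_0^Cw^{-\beta}Z'_i,$$
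where
$$Z_i=\prod_{i'}\frac{Ch'}{|y_i-y_{i'}|},\qquad Z'_i=\prod_{i'}\frac{C}{|\sin\{2\pi(\omega_i-\omega_{i'})/p'\}|}\ge1.$$

Let $q=1-1/\lambda_0$ and condition on $\boldsymbol U_i$. The variables $y_{i'}$ and $\omega_{i'}$ are independent. Integrating the two singularities shows that the factor contributed by one $i'$ to $(Z_i^{d-1}Z_i')^q$ has mean at most
$$1+C\,\frac{h'^{\,d-1}}{1-q}\cdot\frac{p'/p}{1-q}\le1+\frac Cn.$$
Thus $\mathrm E\{(Z_i^{d-1}Z'_i)^q\mid\boldsymbol U_i\}\le C$. By Markov's inequality, the probability that some active $i$ has $Z_i^{d-1}Z'_i>\lambda_0\mu$ is at most $C\mu(\lambda_0\mu)^{-q}$. This tends to zero, because $\mu^{1-q}\le n^{1/\lambda_0}$ is bounded.

Work outside this event. In the sparse case, for active $i$, let $\psi_i$ be whichever of the two functions has the smaller norm. A minimum is at most a weighted geometric mean, so
$$\|\psi_i\|_\beta\le\lambda_0^C\{(h^{d-1}w)^{-\beta}\mu\}^{1/d}=\lambda_0^C(N^{1+\beta}r^a)^{1/d}=\lambda_0^Cr^{-\beta}.$$
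In the dense case, take $\psi_i=\psi_i^{(1)}$. Then
$$\|\psi_i\|_\beta\le\lambda_0^C(n^{1+\beta}r^{a-1})^{1/(d-1)}=\lambda_0^Cr^{-\beta}.$$

Given $\boldsymbol U_i$, the supports of the cutoffs of $i$ and $i'$ meet with probability at most $C/n$, independently over $i'$. With probability $1-o(1)$, each support therefore meets at most $\lambda_0^2$ others. Consequently $\psi^0=\sum_{i\text{ active}}\phi^0(\boldsymbol U_i)\psi_i$ has norm at most $\lambda_0^Cr^{-\beta}$. It agrees with $\phi^0$ at every sample point.

*Step 3: separation.* Let $\chi$ be smooth, supported in $[1/4,3/4]$ and equal to one on $[1/3,2/3]$. Multiply $\phi^0$ and each $\psi^0$ by $\gamma\chi(x_k)$, where $\gamma=r^\beta\lambda_0^{-C}$ with $C$ large. Lemma 4 gives an equivalent pair $(\boldsymbol X',f')$.

With probability at least $c$, some $\boldsymbol U_i\in I^K$ has $\chi(U_{ik})\phi^0(\boldsymbol U_i)=1$, since each does so with probability at least $c\mu/n$. Its score moves by $\gamma$.

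Fix $k'\in S\setminus\{k\}$. Sample points with $x_{k'}\le1/4$ do not move. Put $\varrho=rn^{-1/4}$, so that $n\min(m\varrho,1)\ge n^{1/4}$ in both cases. By Lemma 3(b), with probability $1-o(1)$ the unmoved points in $I^K$ have $\varrho$-dense $k$-th coordinates. Since $\varrho^\beta=o(\gamma)$, Lemma 5 applies. Taking $\boldsymbol u=\boldsymbol X'_{[k]}$ proves Theorem 1(ii).

If $S_G\ne\{k\}$, use $S=S_G$, $r=1/4$, $\theta\equiv1$ and a small constant $\gamma$. Step 2 is unnecessary, and Step 3 applies in the same way.

*Step 4: the risk.* The matrix $\boldsymbol X'$ is obtained by applying the deterministic map $\boldsymbol x\mapsto\boldsymbol x+\gamma\chi(x_k)\phi^0(\boldsymbol x)\boldsymbol e_k$ to the curves. This map preserves $[0,1]^K$ and $I^K$, and changes volumes and speeds by a factor of at most two. So the new law also belongs to $\mathcal P_k$.

On an event of probability at least $c$, the two conditional distributions of the data coincide and the two losses sum to at least $c\gamma$. Adding the risks under the two laws gives $\mathcal R_k\ge c\gamma\ge\lambda^{-C}\epsilon_k$.

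*Step 5: the noise term.* In (S.6), replace $vt$ by $vt+c_1\xi_is\,b(t/s^{1/\beta})$. Here the $\xi_i$ are independent Bernoulli$(1/2)$ variables and $c_1$ is small. The law remains in $\mathcal P_k$. Fix the links $f^0$, and condition on all $\boldsymbol U_i$ and on $\xi_2,\dots,\xi_n$. The two values of $\xi_1$ give Kullback–Leibler divergence at most
$$Cc_1^2J(1+ms^{1/\beta})s^2\le Cc_1^2.$$

With probability at least $c$, we have $\boldsymbol U_1\in[1/3,2/3]^K$ and, by Lemma 3(b), the other curves supply $C\lambda/N$-dense $k$-th coordinates from points in $I^K$. If $s\ge C(\lambda/N)^\beta$, Lemma 5 and the two-point bound (Tsybakov, 2009, Chapter 2) give $\mathcal R_k\ge cs$.

This condition on $s$ holds when $J\le N^2$, since then $s\ge\min\{N^{-1},N^{-3\beta/(2\beta+1)}\}$ and $\beta>1$. If it fails and $\Delta_1\ne\{k\}$, then $s\le\lambda^C\epsilon_k$ and Step 4 suffices. This completes the proof of Theorem 3. ∎

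### S6. Proof of Theorem 2

We use three published facts about fractional Brownian motion on a compact interval.

- In $\mathbb R^d$ with $dH<1$, its occupation measure almost surely has a continuous density (Pitt, 1978). Its range therefore contains a ball.
- If $dH\ge1$, its range is almost surely Lebesgue null. This follows from Hölder continuity when $dH>1$, and from Talagrand (1998) when $dH=1$.
- Each coordinate almost surely has a unique maximizer on a given compact interval (Kim and Pollard, 1990, Lemma 2.6).

We also need the following property:

$$\text{almost surely, every }C^1\text{ function vanishing on an arc of a curve has zero gradient on that arc.}\tag{S.7}$$

To prove it, fix a rational $t$. The vectors $2^{qH}\{\boldsymbol B_i(t+2^{-q})-\boldsymbol B_i(t)\}$ form a stationary Gaussian sequence in $q$ whose correlations tend to zero. It is ergodic, so its directions accumulate at every point of the sphere. The gradient must therefore vanish at rational times inside the arc, and hence along the whole arc.

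*Proof of (i).* By the first fact, the range of $\boldsymbol B_{i,\Delta_1}$ contains some fixed ball with positive probability. After the independent shift $\boldsymbol\xi_i$, it covers any prescribed ball of half that radius with positive probability. Finitely many such balls cover $\Phi^{-1}(I)^{\Delta_1}$. So the projected curves cover $I^{\Delta_1}$ with probability at least $1-C\exp(-cn)$.

For equivalent parameters, take the maps in (S.5). The function $\Theta_{1,k}-\Theta_{g,k}$ vanishes on the curves. By (S.7), $\partial_{k'}\Theta_{1,k}=0$ on $I^{\Delta_1}$ whenever $k'\notin\Delta_g$. Since $S_G=\{k\}$, we get $\Theta_{1,k}=T(x_k)$ on this cube. By (S.5), the Jacobian of $\Theta_1$ has all singular values at least $c$ there. Thus $T\in\mathcal T$ and $\rho_k=0$.

*Proof of (ii).* Suppose first that $S_G$ contains some $k'\ne k$. Apply Lemma 4 with every $\psi_g=\gamma\chi(x_k)x_{k'}$. Here $\gamma>0$ is small, and $\chi$ equals one on $I$ and has compact support in $(0,1)$. Zero loss would give $x_k+\gamma x_{k'}=T(x_k)$ on an arc, contradicting (S.7).

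Suppose now that $|\Delta_1|H\ge1$, so that the projections of the curves on every $\Delta_g$ are null. Fix $i$, a compact rational interval $A\subset(0,1)$, and a compact rational interval $A'$ in its interior. Let $t^*$ maximize $x_{ik}$ on $A'$. We claim that, almost surely, $\boldsymbol x_{i,\Delta_g}(t^*)$ is visited neither by another curve nor by curve $i$ outside the interior of $A$.

Take a smooth function $\zeta$ equal to one on $A'$ and supported in the interior of $A$. It lies in the Cameron–Martin space. Hence $\boldsymbol B_i=\zeta\boldsymbol Z+\boldsymbol B_i^\perp$, where $\boldsymbol Z$ is a nondegenerate normal vector independent of $\boldsymbol B_i^\perp$. Condition on everything except $\boldsymbol Z$. Then $t^*$ and the null set to be avoided are fixed, while $\boldsymbol x_{i,\Delta_g}(t^*)$ has a density. This proves the claim, simultaneously for all rational $A,A'$.

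Take an arc in the interior of $I^K$. Since $x_{ik}$ is monotone on no interval, the time interval of the arc contains a rational interval $A$ with two properties. The unique maximizer $t^*$ on $A$ is interior, and $u^*=x_{ik}(t^*)$ is smaller than the maximum on the arc. The level $u^*$ is then also attained on the arc outside $A$.

By the claim and compactness, there are smooth cutoffs $\chi_g$, equal to one near $\boldsymbol x_{i,\Delta_g}(t^*)$, that vanish on the other curves and on curve $i$ outside $A$. Put
$$\psi_g(y)=\gamma\,b\{(y_k-u^*)/\varrho\}\,\chi_g(y).$$
For small $\varrho$, the times in $A$ with $x_{ik}\ge u^*-\varrho$ are so close to $t^*$ that all $\chi_g$ equal one there. Hence the $\psi_g$ agree along every curve, and Lemma 4 applies for small $\gamma$. Two points with the same true score $u^*$ receive new scores differing by $\gamma$. Thus $\rho_k\ge\gamma/2$. ∎

### S7. Proof of Theorem 4

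In this proof, constants without a subscript do not depend on $\eta$. Sum (2.2) over the patterns. For large $J$, the mean of the distance in Step 1 of Algorithm 2 is then of order $|\boldsymbol x_\alpha-\boldsymbol x_{\alpha'}|^2$. Its error is uniformly at most $C\sqrt{\lambda/J}$ with high probability.

So the average defining $\widehat\mu_{\alpha j}$ uses only points within $C\eta^2$ of $\boldsymbol x_\alpha$, and uses all points within $c\eta^2$. By (S.1), there are at least $c_\eta n$ of them. Their selection is independent of the errors in variable $j$. Hence, with high probability,
$$\max_{\alpha,j}|\widehat\mu_{\alpha j}-f_j(\boldsymbol x_\alpha)|\le C\eta^2+C_\eta\sqrt{\lambda/n}\le\eta/4,$$
and the sample points are $\eta^2$-dense in the cube.

Say that $A$ *represents* a pattern if it contains at least $2^{-K}\pi_0J$ variables of its block. For small $\eta$, three bounds follow.

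(a) If all variables in $A$ depend only on factors in a set $S$, then $\dim A\le|S|$. Indeed, the Lipschitz bound gives $\mathcal N(A)\le C\eta^{-|S|}$.

(b) If $A$ represents patterns with union $S$, then $\dim A\ge|S|$. To see this, take a grid of spacing $C\eta$ in these coordinates and approximate it by sample points. Assumption 3 makes the corresponding rows $\eta$-separated.

(c) If $A$ represents $\Delta$ and contains a variable $j$ with $Q_{jk'}=1$ for some $k'\notin\Delta$, then $\dim A\ge|\Delta|+1$. Indeed, $|\partial_{k'}f_j|\ge1/(2L)$ on a cube of fixed size. Within it, take a grid in the coordinates $\Delta\cup\{k'\}$, holding the others fixed. Points differing in $\Delta$ are separated by the block, and points differing only in $k'$ are separated by variable $j$.

Suppose the remaining variables form a union of blocks, and let $d$ be the smallest size of their patterns. A block of that pattern size has dimension $d$, by (a) and (b). There are fewer than $2^K$ patterns, so every candidate $A$ represents some remaining pattern $\Delta$. By (b), $\dim A\ge|\Delta|\ge d$.

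If $\dim A=d$, then $|\Delta|=d$. By (c), every variable in $A$ has its pattern contained in $\Delta$, and hence equal to $\Delta$ by minimality. A largest minimizer is therefore an entire block. By induction, Step 3 recovers all blocks.

By (a) and (b), the dimension of a union of blocks is the number of factors entering them. Step 4 thus recovers $K$ and the number of columns of each type. On this event, Algorithm 1 has the same output as with the true $\boldsymbol Q$. ∎

### S8. Squared exponential factors

Let $\boldsymbol x_i(t)=\Phi(\boldsymbol\xi(i-1+t))$, where $\boldsymbol\xi$ has independent stationary centred Gaussian coordinates with unit variance and squared exponential kernels. We show that Theorem 1(i) and the upper bound for Algorithm 1 remain valid if $\min(n,J)\ge\lambda^C$ and the tolerance in (2.5) is increased to a suitable power of $\lambda$ times $s$.

Gaussian concentration gives $\max_i\|\boldsymbol x_i\|_\beta\le\lambda^C$ with high probability. This changes the smoothing bias in Section S3 only by a power of $\lambda$.

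Each coordinate of $\boldsymbol\xi$ is the convolution of white noise with a Gaussian-shaped function. Cut this function off smoothly between distances $\lambda/2$ and $\lambda$, and renormalize to unit variance. Call the resulting curves $\widetilde{\boldsymbol x}_i$. With high probability, each sample point moves by at most $\exp(-c\lambda^2)$. Curves with indices divisible by $\lceil3\lambda\rceil$ are independent, and $\widetilde{\boldsymbol x}_i(0)$ is uniform.

Condition on $\widetilde{\boldsymbol x}_i(t)=\boldsymbol x\in I^K$. The derivative at $t$ of the underlying Gaussian process is still a centred nondegenerate normal vector, and $\|\widetilde{\boldsymbol x}_i\|_\beta$ is tight, uniformly in $\boldsymbol x$, $t$ and $\lambda$. So part 3 of Assumption 2 holds for a large constant $L$, even with the event $\|\widetilde{\boldsymbol x}_i\|_\beta\le L$ added.

In Lemma 3 and Proposition 1, use only curves satisfying this norm bound. The proofs then apply unchanged to the truncated curves, with $n$ replaced by a number of order $n/\lambda$. This costs a power of $\lambda$. Returning to the original sample points changes $E_1$ by at most $C\exp(-c\lambda^2)$, which is below $\epsilon_k$ unless $\Delta_1=\{k\}$. In that case $\phi_1$ already depends only on $x_k$, and $E_1$ plays no role. ∎

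## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. *arXiv preprint* arXiv:2607.13170.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *The Annals of Statistics* **39**, 2330–2355.

Chen, Y., Li, X. and Zhang, S. (2020). Structured latent factor analysis for large-scale data: Identifiability, estimability, and their implications. *Journal of the American Statistical Association* **115**, 1756–1770.

Cui, C. and Xu, G. (2026). Statistical analysis of block structured latent variable models. *arXiv preprint* arXiv:2608.10328.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. *arXiv preprint* arXiv:2609.08783.

Gresele, L., Rubenstein, P. K., Mehrjou, A., Locatello, F. and Schölkopf, B. (2019). The incomplete Rosetta stone problem: Identifiability results for multi-view nonlinear ICA. *Conference on Uncertainty in Artificial Intelligence*.

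Kim, D. S. and Zhou, Q. (2026). Identification of nonlinear and dependent latent factor structure through clique search. *arXiv preprint* arXiv:2609.32926.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *The Annals of Statistics* **18**, 191–219.

Krieg, D. and Sonnleitner, M. (2024). Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis* **44**, 1346–1371.

Lederman, R. R. and Talmon, R. (2018). Learning the geometry of common latent variables using alternating-diffusion. *Applied and Computational Harmonic Analysis* **44**, 509–536.

Lyu, Q., Fu, X., Wang, W. and Lu, S. (2022). Understanding latent correlation-based multiview learning and self-supervision: An identifiability perspective. *International Conference on Learning Representations*.

Narcowich, F. J., Ward, J. D. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Mathematics of Computation* **74**, 743–763.

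Pitt, L. D. (1978). Local times for Gaussian vector fields. *Indiana University Mathematics Journal* **27**, 309–330.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics* **48**, 3589–3618.

Spearman, C. (1904). "General intelligence," objectively determined and measured. *The American Journal of Psychology* **15**, 201–292.

Talagrand, M. (1998). Multiple points of trajectories of multiparameter fractional Brownian motion. *Probability Theory and Related Fields* **112**, 545–563.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

von Kügelgen, J., Sharma, Y., Gresele, L., Brendel, W., Schölkopf, B., Besserve, M. and Locatello, F. (2021). Self-supervised learning with data augmentations provably isolates content from style. *Advances in Neural Information Processing Systems* **34**.

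Wang, X., Zhang, Y. and Shi, J. Q. Identification and estimation of general nonlinear structured latent factor model for functional data. Manuscript.

Yao, D., Xu, D., Lachapelle, S., Magliacane, S., Taslakian, P., Martius, G., von Kügelgen, J. and Locatello, F. (2024). Multi-view causal representation learning with partial observability. *International Conference on Learning Representations*.
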